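# Distributionally Robust LQG against an Adversary with the Controller's Information: Saddle Points and Their Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon LQG game in which an adversary sees the same signals as the controller, chooses the law of the process noise at each step, and pays a price for its Kullback–Leibler divergence from a Gaussian. Only an approximate solution was known. We prove that if a system of Riccati recursions is solvable and satisfies a spectral radius condition, then a linear observer-based controller and a Gaussian adversary form a saddle point among all policies and all noise laws. For time-invariant, stabilizable and detectable plants with nonsingular noise, these hypotheses hold above a horizon-independent price. Wyner–Ziv coding gives a companion necessary condition for arrays of identical plants. The two conditions coincide when prices are nonincreasing and the state is revealed with one step of delay.

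Without these hypotheses the classical picture can fail. In a scalar two-step family the game has no value, affine policies lose an arbitrarily large factor against Gaussian adversaries, and non-Gaussian adversaries are stronger by an arbitrarily large factor. For time-varying plants with possibly singular noise, the minimax payoff against Gaussian adversaries is NP-hard to approximate within any constant factor.

## I. Introduction

An LQG controller can perform badly when its model is slightly wrong [2]. Distributionally robust LQG (DR-LQG) guards against this by letting an adversary choose the noise law. Fochesato, Falconi, Zorzi, Ferrante and Lygeros [1] solve the case in which the adversary fixes independent zero-mean laws in advance, each within a Kullback–Leibler (KL) ball. To cover errors in the dynamics, they then let it react to the measured inputs and outputs, with a separate KL price at each step [1, Sec. VI]. For this penalized game they admit only Gaussian laws, and they obtain an approximate solution by linearizing a term that breaks the dynamic programming recursion.

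We analyze the game without approximation and find a second obstacle. Both players see the same signals, but only the adversary knows which law it has used. It can give the noise a fine structure, recognize that structure in later measurements, and so estimate the state better than the controller does. It pays for this information in relative entropy and profits from it by shifting later noise means.

Our main result is a condition under which this trade is unprofitable. It involves one additional Riccati matrix $X_t$, the filter covariance $\Sigma_t$ and the prices $\tau_s$:
$$\varrho(X_t\Sigma_t)\le\tau_s\qquad\text{for all }s<t .$$
When the recursions are solvable and this condition holds, we solve the game exactly, with no Gaussian restriction (Theorem 5). We then prove a necessary condition of the same form for arrays of identical plants (Theorem 6), and give a class on which the two agree (Corollary 7). For time-invariant plants under standard assumptions and for large prices, a contraction computes the solution (Proposition 8). Finally, we show that some condition is needed: otherwise there may be no equilibrium, and against Gaussian adversaries both the optimality of affine policies and tractability can fail (Theorems 9 and 10).

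*Literature review.* Affine policies are optimal for independent or uncorrelated noise under many divergences [1], [3], [4], and for a single Wasserstein ball on the whole trajectory [5]. A single KL price on all the noise, with a fully informed adversary, leads to risk-sensitive control [6], [7]. Stagewise KL constraints under state feedback are studied in [8]. The information pattern considered here appears in [1] and, with a Wasserstein penalty, in [9]; both works use approximations. Recent work on LQG games with asymmetric information restricts the players to linear strategies [10]. Affine policies can be suboptimal when all stages share one law with uncertain mean [11, Counterexample 23]. That example has full state observation and a different mechanism from ours.

Several of our ideas have precedents. The spectral condition resembles the coupling condition of $\mathcal H_\infty$ control [12], although the matrices differ. Lemma 4 is a variant of the relative entropy bounds for misspecified filters in [13]. Signalling through the plant goes back to Witsenhausen [14], and coding across copies of a plant is used in [15]. Here it is the adversary who signals, to itself.

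*Outline.* Section II collects the tools and Section III defines the game. Section IV gives the exact solution and the necessary condition, and Section V treats computation. Section VI shows what can go wrong, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

*Notation.* We write $|x|_M^2=x^\top Mx$ for any symmetric $M$. The spectral radius is $\varrho(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and logarithms are natural.

*Relative entropy.* The KL divergence is $\mathcal R(\cdot\|\cdot)$. We use its chain rule and the data processing inequality. Finite expected divergence from a fixed Gaussian implies finite second moments. If $\mathcal R(\mathbb P\|\mathcal N(0,\Sigma))<\infty$, then the mean $m$ of $\mathbb P$ lies in the range of $\Sigma$, and the centered law $\mathbb P^c$ satisfies
$$\mathcal R(\mathbb P\|\mathcal N(0,\Sigma))=\mathcal R(\mathbb P^c\|\mathcal N(0,\Sigma))+\tfrac12|m|^2_{\Sigma^\dagger}.\tag{1}$$

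*Coding with side information.* We use the Gaussian Wyner–Ziv theorem.

**Lemma 1** ([16]). *Let $(\alpha_i,Y_i)$ be i.i.d. and jointly Gaussian, with $\alpha_i$ scalar and $\operatorname{Var}(\alpha_i|Y_i)=\kappa$. For all $r,\epsilon>0$ and all large $N$, there are an encoder $\phi(\alpha_{1:N})$ with at most $e^{N(r+\epsilon)}$ values and a decoder $\hat\alpha(\phi,Y_{1:N})$ such that $\mathbb E|\alpha_{1:N}-\hat\alpha|^2\le N(\kappa e^{-2r}+\epsilon)$.*

Vector side information reduces to the scalar $\mathbb E[\alpha_i|Y_i]$.

## III. Problem setup

For $t=0,\dots,T-1$, consider
$$x_{t+1}=A_tx_t+B_tu_t+G_tw_t,\qquad y_t=C_tx_t+v_t.\tag{2}$$
Here $x_0\sim\mathcal N(\bar x_0,\Sigma_0^-)$, and $v_t\sim\mathcal N(0,V_t)$ is independent of everything that precedes it. These covariances may be singular. The nominal law of $w_t$ is $\mathcal N(0,I)$, so the model of [1] corresponds to $G_t=\hat W_t^{1/2}$.

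Both players know $I_t=(y_{0:t},u_{0:t-1})$ and use measurable policies. The controller applies $u_t=\pi_t(I_t)$. Conditionally on the entire past, $w_t$ has the law $\gamma_t(I_t)$ chosen by the adversary. For $Q_t\succeq0$, $R_t\succ0$ and prices $\tau_t>0$, the payoff is
$$J(\pi,\gamma)=\mathbb E\Big[\sum_{t<T}\big(\tfrac12|x_t|^2_{Q_t}+\tfrac12|u_t|^2_{R_t}-\tau_t\mathcal R_t\big)+\tfrac12|x_T|^2_{Q_T}\Big],\tag{3}$$
where $\mathcal R_t=\mathcal R(\gamma_t(I_t)\|\mathcal N(0,I))$. If the sequence $\mathbb E|u_0|^2,\mathbb E\mathcal R_0,\mathbb E|u_1|^2,\dots$ has an infinite term, the player responsible for the first one loses: $J=+\infty$ for an input term and $J=-\infty$ for an entropy term.

Let
$$\underline{\mathcal V}=\sup_\gamma\inf_\pi J,\qquad\overline{\mathcal V}=\inf_\pi\sup_\gamma J .$$
Write $\overline{\mathcal V}_{\mathcal G}$ for the second quantity when every $\gamma_t(I_t)$ must be Gaussian. This is the relaxed problem of [1, Sec. VI-A]. Write $\overline{\mathcal V}^{\rm aff}_{\mathcal G}$ when, in addition, $\pi$ must be affine.

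### A. On the information pattern

The law $\gamma_t(I_t)$ is not announced. A recursion that conditions on $I_t$ under the law actually in force, as in [1], therefore gives the controller a filter that it may be unable to compute. An upper bound on $\overline{\mathcal V}$ must also cover adversaries for which the controller's filter is wrong.

## IV. Theoretical analysis of the game

We omit the index on $A,B,G,Q,R,\tau$ when it equals $t$.

### A. The candidate solution

Starting from $P_T=Q_T$, define
$$\begin{aligned}
\Lambda_t&=\big(I+(BR^{-1}B^\top-GG^\top/\tau)P_{t+1}\big)^{-1}A,\\
K_t&=-R^{-1}B^\top P_{t+1}\Lambda_t,\qquad M_t=G^\top P_{t+1}\Lambda_t/\tau,\\
P_t&=Q+A^\top P_{t+1}\Lambda_t,\qquad S_t=Q+A^\top P_{t+1}A-P_t .
\end{aligned}\tag{4}$$
Given covariances $W_t$, the Kalman recursion is
$$\begin{aligned}
L_t&=\Sigma_t^-C_t^\top(C_t\Sigma_t^-C_t^\top+V_t)^\dagger,\qquad H_t=I-L_tC_t,\\
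\Sigma_t&=H_t\Sigma_t^-,\qquad\Sigma_{t+1}^-=A\Sigma_tA^\top+GW_tG^\top .
\end{aligned}\tag{5}$$
We close the system with $\bar S_T=0$ and
$$\bar S_t=H_t^\top(S_t+A^\top\bar S_{t+1}A)H_t,\tag{6}$$
$$W_t=\big(I-G^\top(P_{t+1}+\bar S_{t+1})G/\tau\big)^{-1}.\tag{7}$$

**Assumption 1.** For every $t$, $\tau I-G^\top P_{t+1}G\succ0$. Moreover, (5)–(7) have a solution with all $W_t\succ0$.

This assumption is in force throughout Section IV, and we fix one solution. With $\tilde x_0^-=\bar x_0$, set
$$\tilde x_t=\tilde x_t^-+L_t(y_t-C_t\tilde x_t^-),\qquad\tilde x_{t+1}^-=(A+GM_t)\tilde x_t+Bu_t .$$
The candidate policies and value are
$$\pi_t^\circ=K_t\tilde x_t,\qquad\gamma_t^\circ=\mathcal N(M_t\tilde x_t,W_t),$$
$$\mathcal V^\circ=\tfrac12\mathbb E|x_0|^2_{P_0}+\sum_{t<T}\Big(\tfrac12\operatorname{Tr}(S_t\Sigma_t)+\tfrac12\operatorname{Tr}(G^\top P_{t+1}GW_t)-\tau\mathcal R(\mathcal N(0,W_t)\|\mathcal N(0,I))\Big).$$
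Under any policies, the variables $e_t=x_t-\tilde x_t$ and $\omega_t=w_t-M_t\tilde x_t$ satisfy
$$e_{t+1}=H_{t+1}(Ae_t+G\omega_t)-L_{t+1}v_{t+1}.\tag{8}$$

### B. Analysis of the lower bound

**Proposition 2.** *For every $\pi$,*
$$J(\pi,\gamma^\circ)=\mathcal V^\circ+\tfrac12\sum_{t<T}\mathbb E|u_t-K_t\tilde x_t|^2_{R+B^\top P_{t+1}B}.$$

### C. Analysis of the upper bound

Fix $\pi^\circ$ and any $\gamma$ with finite expected entropies. Let $\Theta_t=G^\top(P_{t+1}+\bar S_{t+1})A$.

**Lemma 3.** *The payoff equals*
$$J(\pi^\circ,\gamma)=\mathcal V^\circ+\sum_{t<T}\mathbb E\big[\omega_t^\top\Theta_te_t-\tau\mathcal R(\gamma_t\|\gamma_t^\circ)\big].\tag{9}$$

The adversary can thus gain only by aligning its noise with the controller's estimation error. The next recursion measures what knowing that error is worth. Starting from $\bar X_T=0$, and as long as $\Gamma_t\succ0$, define
$$\begin{aligned}
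\Gamma_t&=\tau W_t^{-1}-G^\top\bar X_{t+1}G,\qquad\Xi_t=\Theta_t+G^\top\bar X_{t+1}A,\\
X_t&=A^\top\bar X_{t+1}A+\Xi_t^\top\Gamma_t^{-1}\Xi_t,\qquad\bar X_t=H_t^\top X_tH_t .
\end{aligned}\tag{10}$$
Then $X_t\succeq0$. Completing the square gives, for all $e$ and $\delta$,
$$\delta^\top\Theta_te-\tfrac\tau2|\delta|^2_{W_t^{-1}}+\tfrac12|Ae+G\delta|^2_{\bar X_{t+1}}=\tfrac12|e|^2_{X_t}-\tfrac12|\delta-\Gamma_t^{-1}\Xi_te|^2_{\Gamma_t}.\tag{11}$$

It remains to bound what the adversary can learn. Let $\hat e_t=\mathbb E[e_t|I_t]$ and $\delta_t=\mathbb E[\omega_t|I_t]$, and define
$$\begin{aligned}
d_{t+1}&=\hat e_{t+1}-H_{t+1}(A\hat e_t+G\delta_t),\\
h_t&=\mathbb E\,\mathcal R\big(\operatorname{law}(e_t-\hat e_t|I_t)\,\|\,\mathcal N(0,\Sigma_t)\big),\\
k_t&=\mathbb E\,\mathcal R\big(\operatorname{law}(\omega_t-\delta_t|I_t)\,\|\,\mathcal N(0,W_t)\big).
\end{aligned}$$
Here $d_t$ is the adversary's new knowledge of the error. The number $k_t$ is the entropy it spends on shaping the noise, and $h_t$ is the amount stored for later use. Initially $\hat e_0=0$ and $h_0=0$.

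**Lemma 4.** *For $t\le T-2$, the vector $d_{t+1}$ lies in the range of $\Sigma_{t+1}$ almost surely, and*
$$h_{t+1}+\tfrac12\mathbb E|d_{t+1}|^2_{\Sigma_{t+1}^\dagger}\le h_t+k_t .$$

### D. Optimality of linear policies

**Theorem 5.** *Let Assumption 1 hold, let $\Gamma_t\succ0$ for all $t$, and suppose that*
$$\varrho(X_t\Sigma_t)\le\tau_s\qquad\text{for all }0\le s<t<T.\tag{12}$$
*Then, for all policies $\pi$ and all adversaries $\gamma$, Gaussian or not,*
$$J(\pi^\circ,\gamma)\le\mathcal V^\circ\le J(\pi,\gamma^\circ).$$
*In particular, $\underline{\mathcal V}=\overline{\mathcal V}_{\mathcal G}=\overline{\mathcal V}^{\rm aff}_{\mathcal G}=\overline{\mathcal V}=\mathcal V^\circ$.*

The optimal controller has the order of the plant. No sign condition on $S_t$ is needed, so underactuated plants are covered.

**Remark 1** (Endogenous ambiguity sets). The radii in [1] are $\rho_t+\frac12|E_1x_t+E_2u_t|^2$, with $E_1^\top E_2=0$. Suppose that Theorem 5 applies with the weights $Q+\tau E_1^\top E_1$ and $R+\tau E_2^\top E_2$. By (3), the original quadratic cost of $\pi^\circ$ is then at most $\mathcal V^\circ+\sum_t\tau_t\rho_t$ for every $\gamma$ that respects the radii, even if only in expectation. We do not claim that this bound is attained.

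### E. Necessity of a coupling condition

The *$N$-fold array* consists of $N$ copies of the plant, with independent nominal noises, summed costs and the same prices. The adversary chooses the joint law of the $N$ noises at each step. All matrices above become block diagonal, so the hypotheses of Theorem 5 do not depend on $N$.

For $s<t$, let $\Sigma_t^s=\operatorname{Cov}(x_t|I_t,w_s)$ under $(\pi^\circ,\gamma^\circ)$.

**Theorem 6.** *Let Assumption 1 hold.*

*i. If $\Gamma_j\succ0$ for $j>t$ and $\Gamma_t$ has a negative eigenvalue, then $\sup_\gamma J(\pi^\circ,\gamma)=+\infty$.*

*ii. Suppose that all $\Gamma_t\succ0$, and that $\kappa:=\varrho(X_t(\Sigma_t-\Sigma_t^s))>\tau_s$ for some $s<t$. Then, on the $N$-fold array,*
$$\liminf_{N\to\infty}\frac1N\sup_\gamma J(\pi^\circ,\gamma)\ge\mathcal V^\circ+\frac12\Big(\kappa-\tau_s-\tau_s\log\frac\kappa{\tau_s}\Big)>\mathcal V^\circ .$$
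*For all large $N$, no policy $\pi$ satisfies $\sup_\gamma J(\pi,\gamma)\le N\mathcal V^\circ$.*

If $I_t$ determines $x_{t-1}$, then $\Sigma_t^{t-1}=0$. Theorems 5 and 6 then give an exact criterion.

**Corollary 7.** *Let Assumption 1 hold and let all $\Gamma_t\succ0$. Suppose that the prices are nonincreasing and that $I_t$ determines $x_{t-1}$ for $1\le t<T$. Then $(\pi^\circ,\gamma^\circ)$ is a saddle point of every $N$-fold array if and only if (12) holds.*

## V. Computational framework

For $W=(W_t)$, let $\Phi(W)$ be the right-hand side of (7), obtained from one forward pass (5) and one backward pass (6).

**Proposition 8.** *Let $A,B,C,G,V$ be time-invariant, with $(A,B)$ stabilizable, $(A,C)$ detectable, $G$ invertible and $V\succ0$. Fix $\Sigma_0^-$ and an upper bound on the weights $Q_t,R_t$. There is a $\bar\tau$, independent of $T$, such that the following holds whenever all $\tau_t\ge\bar\tau$. The map $\Phi$ sends $\{W:\frac12I\preceq W_t\preceq2I\}$ into itself and contracts the norm $\max_t\|W_t\|$ by a factor $\frac12$. Its fixed point satisfies all hypotheses of Theorem 5.*

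In this regime, $O(\log(1/\epsilon))$ passes, each linear in $T$, give $W$ to accuracy $\epsilon$. One more backward pass evaluates (10) and (12). Apart from our use of filtered in place of predicted covariances, the scheme of [1] is the first iterate from $W_t=I$.

## VI. The game beyond the coupling condition

Outside the hypotheses of Theorem 5, all four values can separate.

**Theorem 9.** *For every $M>1$ there is a scalar instance with $T=2$ in which the four values are positive and finite, and*
$$\overline{\mathcal V}_{\mathcal G}\ge M\,\underline{\mathcal V},\qquad
\overline{\mathcal V}^{\rm aff}_{\mathcal G}\ge M\,\overline{\mathcal V}_{\mathcal G},\qquad
\overline{\mathcal V}\ge M\,\overline{\mathcal V}^{\rm aff}_{\mathcal G}.$$

Thus none of the three main properties of the exogenous problem in [1] extends to the penalized game in general. There need not be an equilibrium, affine policies need not be optimal in the Gaussian game, and Gaussian laws need not be the worst. In the example, a small saturated correction to the Kalman estimate beats every affine policy against Gaussian adversaries. The non-Gaussian adversary multiplies the nominal density by a sinusoidal ripple.

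Nor can an efficient recursion solve the Gaussian game at all prices, unless P = NP.

**Theorem 10.** *Fix $\eta\in(0,1)$. For time-varying instances of (2)–(3) with rational data and possibly singular noise, it is NP-hard to distinguish $\overline{\mathcal V}_{\mathcal G}\ge1$ from $\overline{\mathcal V}_{\mathcal G}\le\eta$. The same holds for $\overline{\mathcal V}^{\rm aff}_{\mathcal G}$.*

## VII. Conclusions

An adversary that shares the controller's measurements can still buy private information about the state. When the Riccati recursions are solvable, condition (12) makes that purchase unprofitable and yields an exact linear–Gaussian solution. Without such a condition, equilibrium, linearity and tractability can all fail in the Gaussian game of [1].

Two questions remain. For general plants there is a gap between (12) and the necessary condition of Theorem 6. We also do not know whether affine policies can be suboptimal when the adversary may use arbitrary laws.

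## Appendix A: Proofs of Section IV

### A. An identity for the payoff

Suppose $P_{t+1}\succeq0$. The function
$$\tfrac12|x|_Q^2+\tfrac12|u|_R^2+\tfrac12|Ax+Bu+Gw|^2_{P_{t+1}}-\tfrac\tau2|w|^2$$
is strictly convex in $u$ and strictly concave in $w$. For each $x$ it therefore has a unique stationary point, which is a saddle point.

A null vector $z$ of the matrix inverted in (4) gives the stationary point $(u,w)=(-R^{-1}B^\top P_{t+1}z,\,G^\top P_{t+1}z/\tau)$ for $x=0$, with $z=Bu+Gw$. Hence $z=0$, and the inverse exists. The saddle point is $(K_tx,M_tx)$ and its value is $\frac12|x|^2_{P_t}$. Comparison with $w=0$ shows $P_t\succeq0$, which completes the induction.

Let $F_t(x,u,w)$ be the function above minus $\frac12|x|^2_{P_t}$. The full gradient of this quadratic form vanishes at every point $(x,K_tx,M_tx)$. With $a_t=u_t-K_t\tilde x_t$, it follows that $F_t(x_t,u_t,w_t)=F_t(e_t,a_t,\omega_t)$.

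Changing the reference Gaussian gives
$$\mathcal R_t=\mathcal R(\gamma_t\|\gamma_t^\circ)+\tfrac12\mathbb E\big[|w_t|^2-|\omega_t|^2_{W_t^{-1}}\,\big|\,I_t\big]-\tfrac12\log\det W_t .$$
When all terms in (3) are finite, telescoping yields
$$J=\tfrac12\mathbb E|x_0|^2_{P_0}+\sum_{t<T}\mathbb E\Big[F_t(e_t,a_t,\omega_t)+\tfrac\tau2|\omega_t|^2_{W_t^{-1}}+\tfrac\tau2\log\det W_t-\tau\mathcal R(\gamma_t\|\gamma_t^\circ)\Big].\tag{13}$$

### B. Proof of Proposition 2

Under $\gamma^\circ$ the filter is exact for every $\pi$. Thus $e_t\sim\mathcal N(0,\Sigma_t)$, $\omega_t\sim\mathcal N(0,W_t)$ and $I_t$ are independent. The cross terms of $F_t$ have mean zero, so
$$2\,\mathbb EF_t=\operatorname{Tr}(S_t\Sigma_t)+\mathbb E|a_t|^2_{R+B^\top P_{t+1}B}+\operatorname{Tr}\big((G^\top P_{t+1}G-\tau I)W_t\big).$$
Substitute this in (13). If some input has infinite second moment, both sides of the claim are $+\infty$. ∎

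### C. Proof of Lemma 3

Now $a_t=0$, and
$$F_t=\tfrac12|e_t|^2_{S_t}+\omega_t^\top G^\top P_{t+1}Ae_t+\tfrac12|\omega_t|^2_{G^\top P_{t+1}G-\tau I}.$$
Let $Y_t=S_t+A^\top\bar S_{t+1}A$. By (6) and (8), for $t\le T-2$ the quantity $\mathbb E|e_{t+1}|^2_{Y_{t+1}}$ equals $\mathbb E|Ae_t+G\omega_t|^2_{\bar S_{t+1}}$ plus a term that does not depend on $\gamma$. Summing over $t$,
$$\sum_t\mathbb E|e_t|^2_{S_t}=\text{const}+\sum_t\mathbb E\big[2\omega_t^\top G^\top\bar S_{t+1}Ae_t+|G\omega_t|^2_{\bar S_{t+1}}\big].$$
Insert this in (13). The terms quadratic in $\omega_t$ cancel by (7), which gives (9) up to a constant. Taking $\gamma=\gamma^\circ$ identifies the constant as $\mathcal V^\circ$. ∎

### D. Proof of Lemma 4

Given $I_t$, the vectors $e_t-\hat e_t$, $\omega_t-\delta_t$ and $v_{t+1}$ are independent. The expected divergence of their joint conditional law from
$$\mathcal N(0,\Sigma_t)\otimes\mathcal N(0,W_t)\otimes\mathcal N(0,V_{t+1})$$
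is therefore $h_t+k_t$, which is finite by induction. Put $p=A(e_t-\hat e_t)+G(\omega_t-\delta_t)$ and
$$\zeta=H_{t+1}p-L_{t+1}v_{t+1},\qquad\iota=C_{t+1}p+v_{t+1}.$$
Under the Gaussian reference, (5) makes $\zeta$ and $\iota$ independent, with $\zeta\sim\mathcal N(0,\Sigma_{t+1})$. Also $y_{t+1}-\iota$ is a function of $I_t$, so $(I_t,\iota)$ carries the same information as $I_{t+1}$. Data processing and the chain rule give
$$h_t+k_t\ge\mathbb E\,\mathcal R\big(\operatorname{law}(\zeta|I_{t+1})\,\|\,\mathcal N(0,\Sigma_{t+1})\big).$$
By (8), $\zeta=(e_{t+1}-\hat e_{t+1})+d_{t+1}$. Now apply (1). ∎

### E. Proof of Theorem 5

Proposition 2 gives $J(\pi,\gamma^\circ)\ge\mathcal V^\circ$. For the other inequality we may assume finite expected entropies, since otherwise $J(\pi^\circ,\gamma)=-\infty$.

Given $I_t$, the vectors $\omega_t$ and $e_t$ are independent. By (9) and (1),
$$J(\pi^\circ,\gamma)-\mathcal V^\circ=\sum_{t<T}\mathbb E\big[\delta_t^\top\Theta_t\hat e_t-\tfrac\tau2|\delta_t|^2_{W_t^{-1}}\big]-\sum_{t<T}\tau_tk_t .$$
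Since $\mathbb E[d_{t+1}|I_t]=0$,
$$\mathbb E|\hat e_{t+1}|^2_{X_{t+1}}=\mathbb E|A\hat e_t+G\delta_t|^2_{\bar X_{t+1}}+\mathbb E|d_{t+1}|^2_{X_{t+1}}.$$
Apply (11) and telescope, using $\hat e_0=0$ and $\bar X_T=0$:
$$J(\pi^\circ,\gamma)-\mathcal V^\circ\le\tfrac12\sum_{t=1}^{T-1}\mathbb E|d_t|^2_{X_t}-\sum_{t<T}\tau_tk_t .$$
Let $\lambda_t=\min_{s<t}\tau_s$. By (12), $|d|^2_{X_t}\le\lambda_t|d|^2_{\Sigma_t^\dagger}$ on the range of $\Sigma_t$. Lemma 4 then gives
$$\tfrac12\sum_{t=1}^{T-1}\mathbb E|d_t|^2_{X_t}\le\sum_{t=1}^{T-1}\lambda_t(h_{t-1}-h_t)+\sum_{t=1}^{T-1}\lambda_tk_{t-1}.$$
The first sum on the right is nonpositive, because $h_0=0$, $h_t\ge0$ and $\lambda_t$ is nonincreasing. The second is at most $\sum_t\tau_tk_t$. ∎

### F. Proof of Theorem 6

Consider the deterministic problem that starts from $e$ at time $t$, with dynamics and reward
$$e_{j+1}=H_{j+1}(A_je_j+G_j\delta_j),\qquad\sum_{j\ge t}\big(\delta_j^\top\Theta_je_j-\tfrac{\tau_j}2|\delta_j|^2_{W_j^{-1}}\big).\tag{14}$$
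Suppose the adversary shifts each $\gamma_j^\circ$, $j\ge t$, by a vector $\delta_j$ that is fixed at time $t$. By (8), the terms $j\ge t$ of (9) then equal the expected reward (14) from the actual error $e_t$.

*Part i.* Use $\gamma^\circ$ before time $t$ and deterministic shifts afterwards. The reward is affine in $e_t$, which has mean zero. Choose the shifts after time $t$ optimally for $e=0$. By (11), the excess payoff is $-\frac12|\delta_t|^2_{\Gamma_t}$, which is unbounded above.

*Part ii.* In terms of the stacked shifts $\delta$, the reward (14) has the form $\delta^\top Ue-\frac12\delta^\top Z\delta$. By (11), $Z\succ0$ and $U^\top Z^{-1}U=X_t$. The shifts $Z^{-1}U\check e$, which are optimal for an estimate $\check e$, therefore earn
$$\check e^\top X_te-\tfrac12|\check e|^2_{X_t}.\tag{15}$$

Consider one copy under $(\pi^\circ,\gamma^\circ)$. For some matrix $D$,
$$\mathbb E[e_t|I_t,\omega_s]=D(\omega_s-\mathbb E[\omega_s|I_t]),$$
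and this vector has covariance $\Sigma_t-\Sigma_t^s$. Let $b$ be a unit eigenvector of $X_t^{1/2}(\Sigma_t-\Sigma_t^s)X_t^{1/2}$ with eigenvalue $\kappa$. Put
$$\alpha=b^\top X_t^{1/2}D\omega_s,\qquad\bar\alpha(I_t)=\mathbb E[\alpha|I_t].$$
Then $\operatorname{Var}(\alpha|I_t)=\kappa$ and $\operatorname{Cov}(X_t^{1/2}e_t,\alpha-\bar\alpha)=\kappa b$. Hence
$$e_t=\beta(\alpha-\bar\alpha)+e^\perp,\qquad|\beta|^2_{X_t}=1,$$
where $e^\perp$ is centered and independent of $(\alpha,I_t)$.

Apply Lemma 1 to the $N$ copies of $(\alpha,I_t)$. For each message $m$ of positive probability, define an adversary $\gamma^m$ as follows.

- At time $s$, draw the stacked $\omega_s$ from its Gaussian law conditioned on $\phi=m$.
- At the other times before $t$, use $\gamma^\circ$.
- At time $t$, decode $\hat\alpha$ from $(m,I_t)$. In copy $i$, use from then on the shifts that are optimal for $\check e=\beta(\hat\alpha_i-\bar\alpha_i)$.

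Average (9) over $m$ with weights $\Pr(\phi=m)$. This restores the law of $(\pi^\circ,\gamma^\circ)$ up to time $t$, so the cross terms before $t$ vanish. The average divergence at time $s$ is the entropy of $\phi$, which is at most $N(r+\epsilon)$. By (15), the average reward is $\frac12N\kappa-\frac12\mathbb E|\alpha_{1:N}-\hat\alpha|^2$. Some $m$ therefore satisfies
$$\tfrac1NJ(\pi^\circ,\gamma^m)-\mathcal V^\circ\ge\tfrac12\big(\kappa-\kappa e^{-2r}-\epsilon\big)-\tau_s(r+\epsilon).$$
Take $r=\frac12\log(\kappa/\tau_s)$ and let $\epsilon\to0$.

Finally, suppose that $\sup_\gamma J(\pi,\gamma)\le N\mathcal V^\circ$. By Proposition 2, $\pi=\pi^\circ$ almost surely under the law of $(\pi^\circ,\gamma^\circ)$. The law of $(\pi^\circ,\gamma^m)$ is absolutely continuous with respect to it. For large $N$ this gives $J(\pi,\gamma^m)=J(\pi^\circ,\gamma^m)>N\mathcal V^\circ$, a contradiction. ∎

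## Appendix B: Proof of Proposition 8

The constants $c_i$ below do not depend on $T$, on the prices $\tau_t\ge\bar\tau$, or on $W$ in the stated set.

*Control recursion.* Fix a stabilizing state feedback. From the state $x$ at time $t$, its quadratic cost is at most $\frac{c_1}2(|x|^2+\sum_j|w_j|^2)$. Suppose that the inequalities of Assumption 1 hold from time $t$ on, and take $w_j=M_jx_j$. Since
$$F_j(x_j,u_j,M_jx_j)=F_j(0,u_j-K_jx_j,0)\ge0,$$
telescoping gives $P_t\preceq c_1I$ when $\bar\tau\ge c_1$. If also $\bar\tau>c_1\|G\|^2$, the induction continues. So $P_t$ and $S_t$ are bounded.

*Filter.* Comparison with a fixed stable observer gives $\Sigma_t^-\preceq c_2I$. Since $V\succ0$, the matrices $L_t$ and $H_t$ are bounded. Put $\mathcal A_t=AH_t$. From $\Sigma_t=H_t\Sigma_t^-H_t^\top+L_tVL_t^\top$ we get
$$\mathcal A_t\Sigma_t^-\mathcal A_t^\top\preceq\Sigma_{t+1}^--\tfrac12GG^\top\preceq\theta\,\Sigma_{t+1}^-$$
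for a constant $\theta<1$. Also $\Sigma_t^-\succeq\frac12GG^\top\succ0$ for $t\ge1$. Hence products of consecutive $\mathcal A_t$ decay exponentially, with uniform constants.

*Contraction.* Equation (6) reads $\bar S_t=H_t^\top S_tH_t+\mathcal A_t^\top\bar S_{t+1}\mathcal A_t$, so $\bar S_t$ is bounded. Differentiating (5) in a direction $\dot W$ of unit norm gives
$$\dot\Sigma_{t+1}^-=\mathcal A_t\dot\Sigma_t^-\mathcal A_t^\top+G\dot W_tG^\top .$$
Thus $\dot\Sigma_t^-$ and $\dot H_t$ are bounded. The derivative of $\bar S_t$ obeys the same stable recursion as $\bar S_t$, with a bounded forcing term, so it is bounded too. By (7), for large $\bar\tau$ both $\Phi(W)_t-I$ and the derivative of $\Phi$ have norm at most $c_3/\bar\tau$. This proves invariance and contraction.

*Coupling condition.* By stability and the boundedness of $\Theta_j$, the reward (14) is at most
$$c_4\Big(|e|^2+\sum_j|\delta_j|^2\Big)-\frac{\bar\tau}4\sum_j|\delta_j|^2 .$$
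Take $\bar\tau\ge4c_4$. If $\Gamma_j\succ0$ for $j\ge t$, then (11) gives $X_t\preceq2c_4I$, and hence $\Gamma_{t-1}\succ0$ for large $\bar\tau$. By induction these bounds hold for all $t$. Finally, $\varrho(X_t\Sigma_t)\le2c_2c_4\le\bar\tau$ once $\bar\tau$ is large. ∎

## Appendix C: Proofs of Section VI

### A. A common last step

In both constructions, the steps $t<T-1$ have $B_t=0$, $C_t=0$, $V_t=0$ and $\tau_t=1$. The laws used there are thus nonrandom, and the inputs there are best set to zero.

At the last step the players observe $y$, and a scalar state component $\theta$ moves to $\theta-u+w$. The only state cost is $\frac\varepsilon2(\theta-u+w)^2$. We take $R_t=\varepsilon$ and
$$\tau_{T-1}=\frac{2c\varepsilon}{2c-\varepsilon},\qquad0<\varepsilon\le c .$$

Let $m(y)=\mathbb E[\theta|y]$. By (1), the maximization over the last law splits into its mean and its centered part. The mean gives
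$$\max_\mu\big\{\tfrac\varepsilon2(m-u+\mu)^2-\tfrac{\tau_{T-1}}2\mu^2\big\}=c(m-u)^2 .$$
By the Gibbs variational formula, the centered part gives $c_\varepsilon=\frac{\tau_{T-1}}2\log(2c/\varepsilon)$, attained by a Gaussian. After this maximization the payoff is
$$\Psi+\tfrac\varepsilon2\mathbb E[\operatorname{Var}(\theta|y)+u^2]+c_\varepsilon,\qquad\Psi:=c\,\mathbb E(m-u)^2-\sum_{t<T-1}\mathcal R_t .\tag{16}$$
The terms added to $\Psi$ are nonnegative, and $c_\varepsilon\le\varepsilon\log(2c/\varepsilon)$.

### B. Proof of Theorem 9

Take $x_0=0$, $\theta=x_1=w_0$ and $y=\theta+v$ with $v\sim\mathcal N(0,\sigma^2)$. Throughout, $\sigma$ is sufficiently small. Put
$$k=\frac1{1+\sigma^2},\qquad\ell=\log\frac1\sigma,\qquad\lambda=ck^2\sigma^2 ,$$
and write a policy as $u=ky+k\sigma^2h(y)$.

If $\theta\sim\mathcal N(\mu,W)$, then
$$m-ky=k\sigma^2\Big(\mu+\frac{(W-1)(y-\mu)}{W+\sigma^2}\Big).$$
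For Lipschitz $h$, Gaussian integration by parts gives
$$\Psi=f(W)-(\tfrac12-\lambda\sigma^2)\mu^2+\lambda\sigma^2\,\mathbb E\big[h^2-2\mu h+2(1-W)h'\big],\tag{17}$$
where
$$f(W)=\frac{\lambda\sigma^2(W-1)^2}{W+\sigma^2}-\tfrac12(W-1-\log W).$$

*Choice of $c$.* The maximum of $f$ over $(0,\sigma^2]$ is attained and is continuous in $\lambda$. At $\lambda=\ell/2$ it is at most $(1-\ell)/2<0$. At $\lambda=3\ell/2$ we have $f(\sigma^2/9)=0.35\,\ell-O(1)$. So we can fix $\lambda\in[\ell/2,3\ell/2]$ such that the maximum equals $\sigma^2$. Let $W^*$ attain it.

On the remaining range,
$$f(W)\le0\quad(\sigma^2\le W\le1),\qquad f(W)\le-\frac{(W-1)^2}{8W}\quad(W\ge1).\tag{18}$$
To check this, compare the two terms of $f$.

- On $[\sigma^2,4\lambda\sigma^2]$, the first is at most $3\ell/4$ and the second is at least $\ell-O(\log\ell)$.
- On $[4\lambda\sigma^2,1]$, the first is at most $(1-W)^2/4$ and the second is at least that.
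- For $W\ge1$, the second is at least $(W-1)^2/(4W)$, while $\lambda\sigma^2\le1/8$.

*Affine policies.* Let $h=ay+q$. The law $\mathcal N(0,1)$ gives $\Psi\ge\lambda\sigma^2a^2$, and $\mathcal N(0,W^*)$ gives $\Psi\ge\sigma^2-2\lambda\sigma^2|a|$. Splitting at $|a|=1/(4\lambda)$ shows that
$$\overline{\mathcal V}^{\rm aff}_{\mathcal G}\ge\frac{\sigma^2}{16\lambda}.$$
Conversely, $h=0$ gives $\Psi\le\sigma^2$ for every Gaussian law.

*A nonlinear policy.* Let $h(y)$ be $-2/\lambda$ times the projection of $y$ onto $[-5\sigma,5\sigma]$, and let $p=\Pr(|y|<5\sigma)$. Using $20\sigma^3|\mu|\le\mu^2/8+800\sigma^6$ in (17),
$$\Psi\le\Big[f(W)-\frac{\mu^2}4-4\sigma^2(1-W)p\Big]+\frac{100\sigma^4}\lambda+800\sigma^6 .$$
We bound the bracket in three cases.

- Let $W\le\sigma^2$. If $|\mu|\ge2\sigma$, the bracket is nonpositive. Otherwise $p\ge7/9$ by Chebyshev's inequality, and it is again nonpositive.
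- For $\sigma^2\le W\le1$, it is nonpositive by (18).
- For $W\ge1$ we have $p\le4\sigma/\sqrt W$. With $z=(W-1)/\sqrt W$, the bracket is at most $-z^2/8+16\sigma^3z\le512\sigma^6$.

Hence $\Psi\le101\sigma^4/\lambda$ for every Gaussian law.

For this policy and for $h=0$, the same estimates give $\Psi\le\text{const}-(\mu^2+W)/16$. The added terms in (16) are at most $c_\varepsilon+\text{const}\cdot\varepsilon(1+\mu^2+W)$. Thus, for fixed $\sigma$ and small $\varepsilon$,
$$\overline{\mathcal V}_{\mathcal G}\le102\sigma^4/\lambda,\qquad\overline{\mathcal V}^{\rm aff}_{\mathcal G}\le2\sigma^2 .$$

*The duality gap.* Let $h$ be arbitrary, and let $\|h\|$ be its $L^2$ norm under the nominal law of $y$. The nominal law gives $\Psi=\lambda\sigma^2\|h\|^2$. Under $\mathcal N(0,W^*)$, the law of $y$ has a bounded density with respect to its nominal law. Cauchy–Schwarz then gives $\Psi\ge\sigma^2-C_\sigma\|h\|$. So $\overline{\mathcal V}_{\mathcal G}$ has a positive lower bound that does not depend on $\varepsilon$.

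On the other hand, a controller that knows $\gamma$ can use $u=m$. By (16) and the Gibbs formula,
$$\underline{\mathcal V}\le-\tfrac12\log(1-\varepsilon)+c_\varepsilon ,$$
which tends to zero with $\varepsilon$. The nominal adversary shows that $\underline{\mathcal V}>0$.

*Non-Gaussian laws.* Let $\varsigma^2=k\sigma^2$ and let $\varphi$ be the standard normal density. Give $(\psi,\theta)\in[0,2\pi)\times\mathbb R$ the joint density
$$\frac1{2\pi}\big(1+\sin(\theta/\varsigma+\psi)\big)\varphi(\theta).$$
The adversary uses the law of $\theta$ given $\psi$, and we average over $\psi$. The marginal of $\theta$ is nominal. The average divergence is therefore the mutual information of $\psi$ and $\theta$, which is at most $\log2$.

We may assume that $u$ is square integrable under the nominal law. For any bounded $a(\psi,y)$,
$$\mathbb E(m-u)^2\ge2\,\mathbb E[(\theta-u)a]-\mathbb Ea^2 .$$
Take $a=\frac\varsigma2\cos(ky/\varsigma+\psi)$. The variable $\xi=(\theta-ky)/\varsigma$ is standard normal and independent of $y$. Integrating over $\psi$ first, the right-hand side equals
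$$\frac\varsigma2\,\mathbb E[(\theta-u)\sin\xi]-\frac{\varsigma^2}8=\frac{\varsigma^2}2\,\mathbb E[\xi\sin\xi]-\frac{\varsigma^2}8\ge\frac{\varsigma^2}6,$$
since $\mathbb E[\xi\sin\xi]=e^{-1/2}$. As $c\varsigma^2\ge\lambda$, we obtain $\overline{\mathcal V}\ge\lambda/6-\log2$.

This value is finite, because $u=ky$ gives $c\,\mathbb E(m-u)^2\le\lambda+\lambda\sigma^2\mathbb E\theta^2$ under every law. The theorem follows by choosing first $\sigma$ and then $\varepsilon$ small. ∎

### C. Proof of Theorem 10

It is NP-complete to decide whether an integer linear system $A_0\xi=b_0$ has a solution with at most $k$ nonzero entries [17, Problem MP5]. We may assume that the system is solvable and that $b_0\ne0$.

Let the rows of $D=[g_0,\dots,g_{n-1}]$ be a rational basis of $\{\xi:A_0\xi\in\operatorname{span}b_0\}$. Define $b$ by $A_0D^\top z=(b^\top z)b_0$. The question becomes whether some $z$ with $b^\top z=1$ has at most $k$ nonzero products $g_s^\top z$.

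By Cramer's rule we can compute a number $C\ge1$ of polynomial bit length with two properties.

- Whenever $b$ lies in the span of some columns of $D$, it is a combination of them with a coefficient vector of norm at most $C$.
- In a yes-instance, $z$ can be chosen with $|D^\top z|\le C$.

*The plant.* The state is $(q,\theta)$, with $q_0=0$ and $\theta\sim\mathcal N(0,\sigma^2)$. For $s<n$, the component $\theta$ is constant and $q_{s+1}=q_s+g_sw_s$ with scalar $w_s$. At time $n=T-1$ the players observe $y=q_n+b\theta$, and the common last step follows.

Set $\sigma=2^{-j}$, $\ell=\log(1/\sigma)$, $\varepsilon=\sigma^4$ and $c=\lambda/\sigma^2$, where $\lambda$ is an integer within $1$ of $(k+\frac12)\ell$. All inequalities below hold once $j$ exceeds a polynomial in the input size and $\log(1/\eta)$.

*Yes-instances.* Let $W=\sigma^2/(C^2\lambda)$. On the support of $D^\top z$, the adversary uses $\mathcal N(\mu_s,W)$, and elsewhere it uses the nominal law. Average over independent $\mu_s\sim\mathcal N(0,1-W)$. The average total divergence is at most $\frac k2\log(1/W)$.

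The averaged law of $(\theta,y)$ is nominal, and $b^\top(DD^\top)^{-1}b\le C^2$. Every policy therefore has
$$\mathbb E(\theta-u)^2\ge\sigma^2(1-C^2\sigma^2).$$
The adversary knows the means and can estimate $\theta$ from $z^\top y$, so $\mathbb E(\theta-m)^2\le C^2W$. Since $\mathbb E(m-u)^2=\mathbb E(\theta-u)^2-\mathbb E(\theta-m)^2$, (16) gives
$$\overline{\mathcal V}_{\mathcal G}\ge\lambda-\lambda C^2\sigma^2-1-k\ell-\tfrac k2\log(C^2\lambda)\ge1 .$$

*No-instances.* Take $u=0$ and any laws $\mathcal N(\mu_s,W_s)$. Let $\underline w$ be the $(k+1)$-th smallest variance, and delete the $k$ columns with the smallest variances. Every $z$ orthogonal to the remaining columns has $b^\top z=0$, so $b$ lies in their span. Consequently
$$\sum_sW_s(g_s^\top z)^2\ge\underline w\,(b^\top z)^2/C^2\qquad\text{for all }z ,$$
that is, $b^\top(D\operatorname{diag}(W_s)D^\top)^{-1}b\le C^2/\underline w$. Gaussian conditioning then gives $\mathbb Em^2\le\sigma^2\min\{1,C^2\sigma^2/\underline w\}$. Counting the divergences of the $k+1$ smallest variances,
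$$\Psi\le\lambda\min\Big\{1,\frac{C^2\sigma^2}{\underline w}\Big\}-\frac{k+1}2\Big(\log\frac1{\underline w}-1\Big)_+ .$$
For $\underline w\ge1/e$, this bound is at most $3\lambda C^2\sigma^2$. For $\underline w\le C^2\sigma^2$, it is at most $\lambda-(k+1)(\ell-\log C-\frac12)\le0$. Between these points it is convex in $\log\underline w$, so its maximum is at an endpoint.

The added terms in (16) are at most $\sigma^2$. Hence
$$\overline{\mathcal V}_{\mathcal G}\le\overline{\mathcal V}^{\rm aff}_{\mathcal G}\le(3\lambda C^2+1)\sigma^2\le\eta .\qquad∎$$
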